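\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rs}{\mathrm{rs}}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\title{\bf The rate of convergence of pure integer\\
subtour elimination for the metric TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{traveling salesman problem} (\emph{TSP}) can be solved with an
integer programming solver alone: drop the subtour elimination constraints,
solve the model, forbid the subtours that appear, and repeat. Pferschy and
Stan\v{e}k observed that few iterations are needed in practice and asked how
many constraints are really required.

We determine how fast the resulting lower bound can converge on metric
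instances. Besides the subtours, our method forbids the clusters obtained by
merging them in order of distance. In doubling dimension $D$, its relative gap
after $t$ iterations is $O(D/\log t)$, independently of the number $n$ of
vertices. In the Euclidean plane this rate is optimal, and without the
clusters there is no such guarantee.

For general metrics, a gap of $\eps$ is reached within $n^{O(1/\eps)}$
iterations, and $n^{\Omega(1/(\eps\log\log n))}$ can be necessary. The true
order is governed by \emph{Ruzsa--Szemer\'edi graphs}: $n^{o(1)}$ iterations
suffice for every $\eps$ if and only if a graph can contain only $n^{o(1)}$
edge-disjoint induced matchings of linear size. Otherwise no choice of
constraints achieves an exponent independent of $\eps$.
\end{abstract}

\section{Introduction}

An instance of the \emph{metric TSP} consists of a set $V$ of $n\ge3$ vertices
and a metric $d$ on $V$. We write $E$ for the edge set of the complete graph on
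$V$, $\delta(S)$ for the set of edges leaving $S$, and $\OPT$ for the length of
a shortest tour. For a family $\cS$ of nonempty proper subsets of $V$, consider
the integer linear program (ILP)
\begin{alignat}{2}
z(\cS)=\min\ & \sum_{e\in E}d_ex_e \label{ilp1}\\
\text{s.t. } & x(\delta(v))=2 &\quad& \forall\,v\in V,\label{ilp2}\\
& x(\delta(S))\ge2 && \forall\,S\in\cS,\label{ilp3}\\
& x_e\in\{0,1\} && \forall\,e\in E.\label{ilp4}
\end{alignat}
The solutions of \eqref{ilp2} and \eqref{ilp4} are the \emph{2-matchings}, and
their cycles are called \emph{subtours}. The inequalities \eqref{ilp3} are the
\emph{subtour elimination constraints}. With all of them present, we obtain the
formulation of Dantzig, Fulkerson and Johnson~\cite{DFJ}.

The usual relaxation keeps all constraints \eqref{ilp3} and gives up
integrality. It can lose a factor approaching $4/3$, even in the Euclidean
plane~\cite{Hougardy}. Pferschy and Stan\v{e}k~\cite{PS} studied the opposite
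approach, which keeps integrality and lets $\cS$ grow from one ILP solution to
the next. They searched experimentally for a small family of relevant
constraints, mainly by clustering. They also asked how the successive ILP
values approach $\OPT$, and whether a family of polynomial expected size yields
an optimal tour on uniformly random points in a square.

We study the number of iterations and constraints needed to reach
$(1-\eps)\OPT$ on arbitrary metric instances. The question of exact optimality
on random points is not settled here. Section~\ref{s:approach} describes the
algorithm and earlier work. Section~\ref{s:contacts} proves a packing lemma on
which both upper bounds rest. Section~\ref{s:dim} gives the rate $O(D/\log t)$
(Theorem~\ref{t:dim}) and a matching planar example (Theorem~\ref{t:plane}).
Section~\ref{s:general} bounds the general case from above and below by the
Ruzsa--Szemer\'edi function (Theorems~\ref{t:upper} and~\ref{t:lower}) and
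derives the equivalence stated in the abstract (Theorem~\ref{t:equiv}).

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.
Their values may change from one statement to the next.

\section{Solution approach}\label{s:approach}

\begin{definition}[clusters and blocks]
For $r\ge0$, let $G_r$ be the graph on $V$ formed by the edges of length at
most $r$. Its components are the \emph{$r$-clusters}, and $n_r$ is their
number. For a 2-matching $F$, the components of $F\cup G_r$ other than $V$ are
the \emph{$r$-blocks} of $F$, and $\kappa_r(F)$ is their number.
\end{definition}

The blocks are found by running Kruskal's algorithm with the subtours as
initial components. They form a laminar family of fewer than $n$ sets.

\medskip
\noindent\textbf{Algorithm 1.} Start with $\cS=\emptyset$. For $t=1,2,\dots$:
\begin{enumerate}[nosep]
\item compute an optimal solution $F_t$ of \eqref{ilp1}--\eqref{ilp4};
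\item if $F_t$ is a tour, stop;
\item otherwise add all $r$-blocks of $F_t$, for all $r\ge0$, to $\cS$.
\end{enumerate}
\medskip

We put $z_t=d(F_t)$, so that $z_1\le z_2\le\dots\le\OPT$. After the algorithm
stops, $F_t$ is kept constant. Ties may be broken arbitrarily.

Adding only the subtours is an old idea; see Miliotis~\cite{Miliotis} and the
account in~\cite{PS}. The hierarchy of $r$-clusters is the clustering tree
of~\cite{PS}, where it is computed once to define subproblems. Algorithm~1
applies the same clustering to the subtours of every iteration. Vercesi and
Buchanan~\cite{VB} study the least number of constraints that proves exact
optimality, and they solve the ILP in polynomial time when $|\cS|$ is constant.
An exact formulation in the variables $x_e$ that works for all distances needs
exponentially many inequalities~\cite{KW}. For random Euclidean instances,
Frieze and Pegden~\cite{FP} compare the tour length with that of 2-matchings
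without short cycles. We know of no earlier rate of convergence for the pure
integer approach.

Ruzsa--Szemer\'edi graphs~\cite{RS} were shown by Goel, Kapralov and
Khanna~\cite{GKK} to determine the size of approximate matching covers. That
result suggested the use of induced matchings in Section~\ref{s:general}.

Let $R$ be the least $r$ for which $G_r$ is connected.

\begin{lemma}\label{l:basic}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item $R\le\int_0^R n_r\,dr\le\OPT$.
\item $\OPT\le d(F)+2\int_0^R\kappa_r(F)\,dr$ for every 2-matching $F$.
\item No set is a block in two different iterations.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r<R$, a tour leaves every $r$-cluster, so it has at least $n_r$ edges
longer than $r$. Integration gives (a). When Kruskal's algorithm connects the
subtours of $F$, it uses at most $\kappa_r(F)$ edges longer than $r$. Doubling
its edges and shortcutting an Euler tour gives (b). A block of $F_t$ is left by
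no edge of $F_t$ but by an edge of every later solution, which gives (c).
\end{proof}

\section{Contacts between clusters}\label{s:contacts}

A large cluster may come close to other clusters in many places. We show that
these places have small total weight over all scales, in every metric space.

\begin{definition}[contacts]
Let $r>0$ and $\lambda\ge2$. A vertex is an \emph{$(r,\lambda)$-contact} if it
is within distance $\lambda r$ of a vertex outside its $r$-cluster. Let
$N_r(\lambda)$ be the maximum number of such contacts with mutual distances
greater than $r/\lambda$.
\end{definition}

\begin{theorem}[Bankevich and Karpov~\cite{BK}]\label{t:leaves}
A connected simple graph with at least two vertices, $s$ of which have degree
different from $2$, has a spanning tree with at least $(s-2)/4+2$ leaves.
\end{theorem}

The next proof pays for each scale by shortening a tree. Related accounting is
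used for light spanners~\cite{BLW}.

\begin{lemma}\label{l:contacts}
For every $u>0$ we have
$\sum_{i\in\mathbb Z}2^iu\,N_{2^iu}(\lambda)\le C\lambda^3\,\OPT$.
Consequently $\int_0^\infty N_r(\lambda)\,dr\le C\lambda^3\,\OPT$.
\end{lemma}

\begin{proof}
The second statement follows by integrating the first over $1\le u\le2$.
Note that $N_r(\lambda)=0$ for $r\ge R$. Let $Q$ be the least power of two
with $Q\ge630\lambda^2$. The scales $2^iu$ split into $\log_2Q$ geometric
progressions of ratio $Q$. It therefore suffices to prove
$\sum_r rN_r(\lambda)=O(\lambda^2)\OPT$ for a finite progression of this kind
below $R$.

Embed $V$ isometrically in $\ell_\infty^n$. We work with abstract trees whose
edges are drawn as segments in this space and may be subdivided. We process the
scales in increasing order. At scale $r$ we have a tree $Y$ such that every
vertex of $V$ is \emph{near} $Y$, meaning within distance $r/(10\lambda)$.
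Initially $Y$ is a minimum spanning tree, of length at most $\OPT$.

Put $\rho=20\lambda r$, and let $X$ be a set of contacts attaining
$N_r(\lambda)$. Walking around a subtree of length at most $9\rho$ shows that
only $O(\lambda^2)$ points of $X$ are near it. If $Y$ is shorter than $9\rho$,
then $|X|=O(\lambda^2)$, and we keep $Y$ and put $\ell_r=g_r=0$. Otherwise we
proceed as follows.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \emph{Cutting the tree.} Split $Y$ into edge-disjoint subtrees, called
\emph{pieces}, with lengths in $[\rho,3\rho]$. To do so, root $Y$, take a lowest
point with length at least $\rho$ below it, and cut off branches at this point
of total length in $[\rho,2\rho]$. Repeat while more than $3\rho$ remains.
There are at least three pieces.

Let $\Gamma$ be the graph in which two pieces are adjacent if their distance in
the ambient space is at most $2\lambda r$. Fix a spanning tree $\Theta$ of
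$\Gamma$ whose edges join pieces with a common point. A piece is \emph{regular}
if it has degree $2$ in both $\Gamma$ and $\Theta$. Let $\ell_r$ be the largest
number of leaves of a spanning tree of $\Gamma$. An irregular piece is a leaf
of $\Theta$ or has degree different from $2$ in $\Gamma$. By
Theorem~\ref{t:leaves}, there are at most $5\ell_r$ irregular pieces. Their
average degree in $\Theta$ is below $2$. Hence at most $15\ell_r$ pieces are
irregular or adjacent in $\Theta$ to an irregular piece.

\item \emph{Counting contacts.} Let $P$ be any other piece, and suppose that
$x\in X$ is near $P$. Take $x'$ outside the cluster of $x$ with
$d(x,x')\le\lambda r$. Then $x'$ is near $P$ or near one of its two neighbors,
both of which touch $P$. These three pieces thus contain a path along which
the distance from the cluster of $x$ grows from below $r/4$ to above $r/2$.
On a part of length at least $r/4$, this distance lies in $(r/4,r/2)$. There it
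equals the distance from $V$, because different clusters are more than $r$
apart.

Let $g_r$ be the length of the part of $Y$ whose distance from $V$ lies in
$(r/4,r/2)$. Each piece belongs to at most three of the triples just
considered, so there are at most $12g_r/r$ such pieces $P$. In all cases,
\begin{equation}\label{e:contacts}
rN_r(\lambda)\le O(\lambda^2)\,(r\ell_r+g_r+r).
\end{equation}

\item \emph{Shortening the tree.} Take a spanning tree of $\Gamma$ with
$\ell_r$ leaves and discard the leaf pieces. Join the other pieces by shortest
segments along the edges of this spanning tree. An edge of $\Theta$ costs
nothing. Every other edge joins two irregular pieces, so there are at most
$5\ell_r$ of them. We add length at most $10\lambda r\ell_r=\rho\ell_r/2$ and
discard at least $\rho\ell_r$. Every vertex is within
$r/(10\lambda)+3\rho+2\lambda r\le63\lambda r\le Qr/(10\lambda)$ of the new
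tree, as the next scale requires.
\end{enumerate}

The length of $Y$ drops by at least $\rho\ell_r/2$ at scale $r$, so
$\sum_r10\lambda r\ell_r\le\OPT$. All segments ever present therefore have
total length at most $2\,\OPT$. The intervals $(r/4,r/2)$ are disjoint, and so
$\sum_rg_r\le2\,\OPT$. Finally, $\sum_rr\le2R\le2\,\OPT$. Summing
\eqref{e:contacts} completes the proof.
\end{proof}

\section{Instances of bounded dimension}\label{s:dim}

\subsection{A rate independent of the number of vertices}

The metric has \emph{doubling dimension at most $D$}, where $D\ge1$, if every
ball can be covered by $2^D$ balls of half its radius. Subsets of an
$m$-dimensional normed space allow $D=O(m)$. Every metric allows $D=\log_2n$.

\begin{theorem}\label{t:dim}
On every instance of doubling dimension at most $D$, Algorithm~1 satisfies
\[
z_t\ge\Bigl(1-\frac{CD}{\ln t}\Bigr)\OPT\qquad\text{for all }t\ge2.
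\]
In particular, $2^{O(D/\eps)}$ iterations and $2^{O(D/\eps)}n$ constraints
suffice to reach $(1-\eps)\OPT$.
\end{theorem}

\begin{proof}
We compare the blocks with the components of a random graph. A single
2-matching has few unlikely blocks, and each likely block occurs only once.

\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Fix $0<r<R$. Join each pair $A,B$ of $r$-clusters independently with
probability
\[
p_{AB}=\Bigl(\frac{r}{2\,d(A,B)}\Bigr)^{10D}\le\frac12,
\]
and let $\pi_r$ be the sum of these probabilities. Let $\lambda=2^j$ with
$j\ge1$, and take a set of contacts attaining $N_r(\lambda)$. If
$d(A,B)\le\lambda r$, then by maximality both clusters meet the ball of radius
$2\lambda r$ around one of these contacts. That ball is covered by
$(4\lambda)^D$ balls of radius $r/2$, each of which lies in one cluster. Hence
there are at most $2^{6Dj}N_r(2^j)$ such pairs. A pair with
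$d(A,B)>2^{j-1}r$ has $p_{AB}\le2^{-10Dj}$. Lemma~\ref{l:contacts} gives
\[
\int_0^R\pi_r\,dr\le\sum_{j\ge1}2^{-4Dj}\,C\,2^{3j}\,\OPT\le C\,\OPT .
\]

\item For a union $S$ of clusters, let $q(S)$ be the probability that $S$ is a
component of the random graph. Then $\sum_Sq(S)\le n_r$. If $S$ is an $r$-block
of $F$, its clusters are connected by a tree of edges of $F$, all longer than
$r$. The set $S$ is a component whenever the pairs of this tree are present and
all pairs leaving $S$ are absent. Using $1-p\ge e^{-2p}$ for $p\le1/2$ and
summing over the $r$-blocks of $F$, we get
\[
\sum_S\ln\frac1{q(S)}\le h_r(F):=4\pi_r+10D\sum_{e\in F,\ d_e>r}\ln\frac{2d_e}{r}.
\]
Since $\int_0^{d_e}\ln(2d_e/r)\,dr=(1+\ln2)d_e$, every iterate satisfies
$\int_0^Rh_r(F_s)\,dr=O(D)\OPT$.

\item At most $2h_r(F_s)/\ln t$ of the $r$-blocks of $F_s$ have
$q(S)\le t^{-1/2}$. At most $n_r\sqrt t$ sets have $q(S)>t^{-1/2}$, and each
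is a block in at most one iteration. Therefore
\[
\frac1t\sum_{s=1}^t\int_0^R\kappa_r(F_s)\,dr
\le\Bigl(\frac1{\sqrt t}+\frac{O(D)}{\ln t}\Bigr)\OPT .
\]
Average Lemma~\ref{l:basic}(b) over $F_1,\dots,F_t$ and use $z_s\le z_t$.
\qedhere
\end{enumerate}
\end{proof}

The proof also provides a tour. Patching the best of the first $t$ solutions as
in Lemma~\ref{l:basic}(b) gives length at most $z_t+O(D/\ln t)\OPT$. For
uniformly random points in the unit square we obtain
$\mathbb E z_t\ge(\beta-C/\ln t-o(1))\sqrt n$, where $\beta$ is the constant of
Beardwood, Halton and Hammersley~\cite{BHH}. For Algorithm~1, the normalized
ILP values discussed in~\cite[Section~5]{PS} thus approach $\beta$ at a rate
independent of $n$.

\subsection{A matching example in the plane}

\begin{theorem}\label{t:plane}
For every integer $j\ge1$ there is an instance with $O(j^2)$ points in the
Euclidean plane such that $z(\cS)\le(1-c/j)\OPT$ whenever $|\cS|<2^j$. Hence
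the worst relative gap of Algorithm~1 after $t$ iterations on planar instances
is $\Theta(1/\log t)$.
\end{theorem}

\begin{proof}
Let $\eta=1/(10j)$. Let $V_{\rm in}$ and $V_{\rm out}$ consist of the points of
$\eta\mathbb Z^2$ on the boundaries of
\[
[0,10j+10]\times[-2,-1]\quad\text{and}\quad[-2,10j+12]\times[-4,1],
\]
respectively. Add the points $p_i=(10i,0)$ for $1\le i\le j$. Put
$y_{p_i}=1-\eta/2$, and $y_v=\eta/2$ for all other points. The reduced lengths
$\bar d_{uv}=d_{uv}-y_u-y_v$ are nonnegative, and $d(F)-\bar d(F)$ is the same
for all 2-matchings $F$.

Take the two boundary cycles, and insert each $p_i$ into either one, next to
its closest point. This gives $2^j$ different 2-matchings, each of reduced
length $j(\sqrt{1+\eta^2}-1)\le1/200$. No constraint \eqref{ilp3} is violated
by two of them.

We claim that every tour $T$ has $\bar d(T)\ge1/8$. Suppose not. Then $T$ has
no edge between $V_{\rm in}$ and $V_{\rm out}$ or between two points $p_i$,
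and its edges at each $p_i$ are shorter than $9/8$. As $T$ is connected, some
$p=p_i$ has exactly one neighbor in $V_{\rm in}$. Let $W$ be the inner boundary
cycle. A \emph{chord} is an edge of $T\setminus W$ within $V_{\rm in}$. It has
length at least $\sqrt2\eta$, so its reduced length is at least a quarter of
its length.

For $2\le\rho\le3$, let $U_\rho$ be the set of points of $V_{\rm in}$ within
distance $\rho$ of $p$. Exactly one edge of $T$ joins $U_\rho$ to
$V\setminus V_{\rm in}$. Both $T$ and $W$ cross every cut an even number of
times. Thus $\delta(U_\rho)$ contains a chord or an edge of $W\setminus T$. An
edge $e$ lies in these cuts for a set of $\rho$ of measure at most $d_e$, so
the edges found in this way have total length at least $1$. The ends of those
in $W\setminus T$ are too far from the points $p_i$ to be adjacent to them. At
each such end, the number of missing edges of $W$ equals the number of chords.
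So the edges found in $W\setminus T$ are no more numerous than the chords, and
they are shorter. The chords therefore have total length at least $1/2$ and
reduced length at least $1/8$, a contradiction.

If $|\cS|<2^j$, we conclude that $z(\cS)\le\OPT-1/10$, while $\OPT=O(j)$. For
the last statement, choose $j=O(\log t)$ with $nt<2^j$.
\end{proof}

The same example shows that the clusters are needed. Take two copies at a very
large distance, and add only the subtours of each optimal solution. An
iteration excludes at most two of the $2^j$ solutions in each copy. As long as
one survives in each, the ILP separates into the two copies and its optimum is
a tour in neither. For $2^{j-1}$ iterations the lower bound is therefore an
arbitrarily small fraction of $\OPT$.

\section{General metric instances}\label{s:general}

\begin{definition}[Ruzsa--Szemer\'edi function]
A matching is \emph{induced} if no other edge of the graph joins two of its
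vertices. For $0<\gamma\le1$, let $\rs(n,\gamma)$ be the largest $K$ such that,
for some $1\le N\le n$, a bipartite graph with $N$ vertices on each side
contains $K$ edge-disjoint induced matchings with at least $\gamma N$ edges
each.
\end{definition}

Trivially $\rs(n,\gamma)\le n/\gamma$. Fischer et al.~\cite{FLNRRS} proved that
\begin{equation}\label{e:fischer}
\rs(n,\gamma_0)\ge n^{c/\log\log n}
\end{equation}
for an absolute constant $\gamma_0>0$ and all large $n$. To our knowledge, it is
open whether $\rs(n,\gamma)=n^{o(1)}$ for every fixed $\gamma$.

\subsection{Upper bound}

The idea is that edges which do not form an induced matching can be exchanged
for other edges of almost the same length, and that such exchanges merge
subtours. Only the remaining edges have to be handled by constraints.

Fix an integer $k\ge2$. Put $\gamma=k^{-8}$, $K=\rs(n,\gamma)$ and
$N_r=N_r(k)$. In this subsection, $r$ runs through the powers of two below $R$,
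starting at one that is smaller than all distances. Orient each edge $e\in E$
arbitrarily as $(a_e,b_e)$.

For each $r$, let $X_r$ be a set of contacts attaining $N_r$. By maximality,
each $(r,k)$-contact $x$ has a representative $\bar x\in X_r$ within distance
$r/k$, and hence in the same cluster. An \emph{$r$-link} is an edge $e$ between
different $r$-clusters with $d_e\le kr$. Its \emph{class} is
$j=\lceil kd_e/r\rceil$, so $k<j\le k^2$.

Let $B_{r,j}$ be the bipartite graph on two copies of $X_r$ in which two points
are adjacent if their distance is at most $(j+2)r/k$. A link $e$ of class $j$
has an \emph{image} $(\bar a_e,\bar b_e)$, which is an edge of $B_{r,j}$. In
this graph, choose a maximal collection of edge-disjoint induced matchings with
at least $\gamma N_r$ edges each. It has at most $K$ members. (If $N_r=0$,
there are no links and nothing is chosen.) A link is \emph{rigid} if its image
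belongs to a matching chosen for its class, and \emph{loose} otherwise.

\begin{lemma}\label{l:exchange}
Let $M$ be a nonempty set of loose $r$-links of one class, no two of which meet
the same $r$-cluster. If $|M|\ge4k^2\gamma N_r$, there are distinct
$e_1,\dots,e_m\in M$ with $m\ge k$ such that, with $e_{m+1}=e_1$,
\[
\sum_{i=1}^md(a_{e_i},b_{e_{i+1}})\le\Bigl(1+\frac{11}k\Bigr)\sum_{i=1}^md_{e_i}.
\]
\end{lemma}

\begin{proof}
Let $j$ be the class and $\rho=(j+4)r/k$. Then $d_e\le\rho\le(1+5/k)d_e$ for
all $e\in M$. For distinct $e,f\in M$, draw an arc $e\to f$ if
$d(a_e,b_f)\le\rho$. The images of a set without arcs form an induced matching
of $B_{r,j}$ that is disjoint from the chosen ones. Such a set therefore has
fewer than $\gamma N_r$ elements.

Suppose the conclusion fails. Then every directed cycle has fewer than $k$
arcs. Color $M$ by depth modulo $k$ in a depth-first search forest. Every
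directed cycle contains a back arc, and the depths of its ends differ by a
positive number smaller than $k$. So each color class is acyclic
(cf.~\cite{NL}).

Within one color class, give each arc the weight $w(e,f)=-1$. Give every other
ordered pair of distinct links the weight $w(e,f)=k\,d(a_e,b_f)/\rho>k$. A
simple cycle of negative weight would contain a pair that is not an arc, and
hence more than $k$ arcs. If it had $m$ vertices, its distances $d(a_e,b_f)$
would sum to at most $(1+1/k)m\rho$, giving the conclusion. Thus there is no
negative cycle, and there are potentials with $y(f)\le y(e)+w(e,f)$.

For an arc $e\to f$, the triangle inequality gives $d(a_f,b_e)\le3\rho$.
Hence $1\le y(e)-y(f)\le3k$. The residues of $\lfloor y\rfloor$ modulo $3k+1$
split the color class into sets without arcs. It follows that
$|M|<k(3k+1)\gamma N_r$, a contradiction.
\end{proof}

Call an $r$-block of $F$ \emph{bad} if it contains no loose $r$-link belonging
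to $F$. Let $b_r(F)$ be the number of bad $r$-blocks.

\begin{lemma}\label{l:patch}
If $F$ is a 2-matching with $d(F)\le\OPT$, then
\[
\OPT\le d(F)+4\sum_rr\,b_r(F)+O(1/k)\,\OPT .
\]
\end{lemma}

\begin{proof}
Starting from $H=F$, we maintain a multigraph $H$ with even degrees whose
components only merge. At the start of stage $r$, every component of
$F\cup G_r$ lies in a component of $H$. This holds at the first scale.

In stage $r$, select one loose $r$-link of $F$ from each component of $H$ in
which such an edge is still present. Within each class, apply
Lemma~\ref{l:exchange} repeatedly to the selected links not yet removed. Each
time, replace $e_1,\dots,e_m$ by the edges $a_{e_i}b_{e_{i+1}}$. This preserves
all degrees. It merges the $m$ components, because a graph with even degrees
has no bridge. In the end, at most $4k^4\gamma N_r$ selected links remain.

If $H$ is now disconnected, each of its components contains a remaining
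selected link, a bad $r$-block, or the ends of an edge longer than $r$ that was
removed in this or an earlier stage. In the last case, the component contains
the ends of all edges removed in that exchange. There are at least $k$ of
them. They had the same class, so all are longer than $r/2$. The number of
components is thus at most
\[
4k^{-4}N_r+b_r(F)+\frac1k\,\bigl|\{e\in F:d_e>r/2\}\bigr|.
\]
As long as an edge of length at most $2r$ joins two components, add two copies
of it. This costs at most $4r$ per component and prepares stage $2r$.

After the last stage, $H$ is connected and can be shortcut to a tour. Each edge
of $F$ is removed at most once, so the exchanges add at most $11d(F)/k$.
Moreover, $\sum_rrN_r=O(k^3)\OPT$ by Lemma~\ref{l:contacts}, and
$\sum_rr\,|\{e\in F:d_e>r/2\}|\le4d(F)$. These estimates give the claim.
\end{proof}

\begin{theorem}\label{t:upper}
For every integer $k\ge2$ and every metric instance, Algorithm~1 satisfies
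\[
z_t\ge\Bigl(1-\frac Ck\Bigr)\OPT
\qquad\text{whenever}\qquad t\ge k\bigl(k^6\,\rs(n,k^{-8})\bigr)^{2k}.
\]
\end{theorem}

\begin{proof}
Put $\Delta=k^6K$. Consider the simple graph on the $r$-clusters in which two
clusters are adjacent if a rigid link joins them. It has at most $k^2KN_r$
edges and does not depend on the iteration. Each bad $r$-block of $F_s$ is of
at least one of the following types.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item It has more than $k$ clusters. There are at most $n_r/k$ such blocks.
\item It contains an edge of $F_s$ longer than $kr$. The number of these
blocks, multiplied by $r$ and summed over $r$, is at most $2d(F_s)/k$.
\item It contains a cluster of degree greater than $\Delta$. There are at most
$2N_r/k^4$ such blocks.
\item It is a connected set of at most $k$ clusters, all of degree at most
$\Delta$. Such a set is traced by a walk of at most $2k-2$ steps, so there are
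at most $n_r\Delta^{2k}$ candidates. By Lemma~\ref{l:basic}(c), their number
per iteration, averaged over $s\le t$, is at most $n_r/k$.
\end{enumerate}
Since $n_r$ is nonincreasing, Lemma~\ref{l:basic}(a) gives
$\sum_rrn_r\le2\,\OPT$. Together with Lemma~\ref{l:contacts}, this shows that
the average of $\sum_rr\,b_r(F_s)$ is $O(1/k)\OPT$. Apply Lemma~\ref{l:patch}.
\end{proof}

\subsection{Lower bound}

We now turn any collection of induced matchings into a hard instance. The
instance contains a Boolean formula which forces a short tour to choose one
matching and to follow that choice almost everywhere.

\begin{theorem}[assignment testers, Dinur~\cite{Dinur}]\label{t:dinur}
For every satisfiable Boolean circuit of size $s\ge2$ with $h\le s$ inputs,
there is a 3-CNF formula with $m\le s^C$ clauses, in the inputs and auxiliary
variables, with the following properties. Every accepted input extends to a
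satisfying assignment. An assignment whose input part has Hamming distance $u$
from the set of accepted inputs violates at least $cmu/h$ clauses.
\end{theorem}

A \emph{one-in-three clause} requires that exactly one of its three literals is
true.

\begin{lemma}\label{l:formula}
Let $\emptyset\ne W\subseteq\{0,1\}^h$. There are an integer $L\le(2h|W|)^C$
and a one-in-three formula of size $O(Lh)$, with $O(1)$ occurrences per
variable and with designated variables $\xi_{v,l}$ $(v\le h,\ l\le L)$, such
that:
\begin{enumerate}[label=(\alph*),nosep]
\item for each $w\in W$, some satisfying assignment has $\xi_{v,l}=w_v$ for
all $v,l$;
\item if an assignment violates $u$ clauses, then for some $w\in W$ it has
$\xi_{v,l}=w_v$ for all but $O(u)$ pairs $(v,l)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{t:dinur} to a circuit accepting exactly $W$. Put $L=m$ and
repeat every clause $h$ times. Replace each variable by one copy per
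occurrence, and add $L$ designated copies of each input. As in~\cite{PY91},
impose equalities between the copies of a variable along a bounded-degree graph
of edge expansion at least $1$. Write each equality as two clauses, repeating a
literal to make three. Finally, replace each clause $x\vee y\vee z$ by the
one-in-three clauses $(\neg x,a,b)$, $(b,y,b')$, $(b',a',\neg z)$ with four new
variables. They can be satisfied exactly when the clause is true. This gives
(a) and the size bounds.

In (b), at most $u$ of the ordinary clauses are violated. By expansion, setting
all copies of each variable to their majority value changes at most $u$ copies.
The result violates at most $2u/h$ clauses of the formula from
Theorem~\ref{t:dinur}. Its input part is therefore within distance $2u/(cL)$ of
$W$, and at most $u+2u/c$ designated variables had the wrong value.
\end{proof}

\begin{theorem}\label{t:lower}
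Let $N\ge2$, $0<\gamma\le1$ and $0<\eps\le c\gamma^2$. There is an instance with
distances $1$ and $2$ on $n\le N^C/\eps$ vertices such that
\[
z(\cS)\ge(1-\eps)\OPT\quad\Longrightarrow\quad
|\cS|\ge\tfrac12\,\eps n\cdot\rs(N,\gamma)^{c\gamma^2/\eps}.
\]
\end{theorem}

\begin{proof}
Take a bipartite graph with sides $A,B$ of size $N'\le N$ and edge-disjoint
induced matchings $M_1,\dots,M_K$ attaining $K=\rs(N,\gamma)$. Delete from $A$
the vertices covered by fewer than $\gamma K/2$ matchings. Counting incidences
shows that $|A|\ge\gamma N'/2$ afterwards, and the matchings remain induced.
Apply Lemma~\ref{l:formula} to the indicator vectors of the sets
$V(M_1),\dots,V(M_K)\subseteq A\cup B$. Since $K\le N^2$, we have
$L\le N^{O(1)}$. Take $j$ disjoint copies of the formula, with designated
variables $\xi^i_{v,l}$ for $i\le j$. The integer $j\ge2$ is fixed in step (4).

\begin{enumerate}[label=(\arabic*),leftmargin=*]
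\item \emph{The instance.} We describe the graph of edges of length $1$. All
other distances are $2$. We use the standard exclusive-or \emph{device}
(cf.~\cite{PY93}). It has two \emph{rows}, each a path on four vertices, and
four vertices of degree $2$, each joining corresponding vertices of the two
rows. One further edge leaves each end of each row. Consider a tour that has
only edges of length $1$ at these twelve vertices. In each row it uses either
the two leaving edges and the middle edge, or the other two edges. Equal
choices in both rows would create a subtour. So the tour uses both leaving
edges of exactly one row, and between them it runs through the whole device.

A \emph{section} has two end vertices joined by \emph{tracks}. A track is a path
composed of rows of devices. A \emph{necklace} is a cyclic sequence of sections
in which consecutive sections are joined through a \emph{connector}, a vertex of
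degree $2$.

One necklace, the \emph{backbone}, has a section for each variable and each
clause of the $j$ formulas. A variable section has a true track and a false
track, which contain the two rows of a common device. A clause section has one
track per literal. This track shares a device with the track of the variable
that makes the literal false. For $b\in B$, the false track of $\xi^i_{b,l}$
has an extra vertex $o^i_{b,l}$, called an \emph{item}, just before its last
vertex.

For each $a\in A$ and $l\le L$, there is another necklace with $j$ sections, the
\emph{ring} $(a,l)$. Its $i$th section has a single track, which shares a device
with the true track of $\xi^i_{a,l}$. Both ends of this section are also
adjacent to $o^i_{b,l}$ for every neighbor $b$ of $a$.

There are $q=|A|L$ rings and $n=O(jLN')$ vertices. Hence $n\le C_1jq/\gamma$
for an absolute constant $C_1$.

For $\tau\in\{1,\dots,K\}^j$, satisfy the $i$th formula according to
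$M_{\tau_i}$. Follow the corresponding variable tracks, and in each clause the
track of the true literal. In section $i$ of ring $(a,l)$, go through
$o^i_{b,l}$ if $ab\in M_{\tau_i}$, and follow the track if $a$ is unmatched.
This gives a 2-matching $F_\tau$ of length $n$, with one subtour for the
backbone and one for each ring.

\item \emph{Tours are longer.} Let $T$ be a tour with $u$ edges of length $2$.
Call a section \emph{sound} if none of these edges meets its ends, devices,
item or two connectors. All but $O(u)$ sections are sound. In a sound backbone
section, $T$ follows exactly one track. Indeed, each end has exactly one tour
edge besides the edge to its connector, and the devices pass the choice along
the track. If the false track of a variable is chosen, the last vertex must use
the item when there is one, so the item has two backbone edges.

Read off the values of the variables with sound sections, and assign the others
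arbitrarily. If a clause and its variables have sound sections, the shared
devices force exactly one literal to be true. So $O(u)$ clauses are violated in
total. By Lemma~\ref{l:formula}(b), there is a vector $\tau$ such that all but
$O(u)$ variables $\xi^i_{v,l}$ are \emph{correct}: their section is sound, and
they are true exactly when $v\in V(M_{\tau_i})$.

Call a ring \emph{spoiled} if one of its sections is not sound, one of its
variables $\xi^i_{a,l}$ is not correct, or $T$ joins it to an item whose
variable is not correct. Each item has only two tour edges, so $O(u)$ rings are
spoiled. Consider section $i$ of an unspoiled ring $(a,l)$. If
$a\notin V(M_{\tau_i})$, the device forces $T$ to follow the track of this
section. Otherwise $T$ joins both ends to items. Their variables are correct
and true, so they belong to vertices of $V(M_{\tau_i})$. As the matching is
induced, both items are that of the partner of $a$. The ring thus closes into a
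subtour of $T$, which is impossible. All rings are spoiled, and therefore
\[
\OPT\ge n+c_1q
\]
for an absolute constant $c_1>0$.

\item \emph{A constraint is rarely useful.} Choose $\tau$ uniformly at random.
Call a ring \emph{rich} if its subtour in $F_\tau$ contains at least $\gamma j/4$
items. Its sections contain items independently, each with probability at least
$\gamma/2$. By the Chernoff bound, it fails to be rich with probability at most
$e^{-\gamma j/16}$.

Complementary sets define the same constraint, so we may assume that every
$S\in\cS$ avoids a fixed connector of the backbone. If $F_\tau$ violates the
constraint of $S$, then $S$ is a union of ring subtours. We claim that, with
probability at least $1-K^{-\gamma j/4}$, it is not such a union containing a
rich ring.

Fix one $\tau$ for which it is, if there is any, with rich ring $(a,l)$. Let
$F_{\tau'}$ also violate the constraint. Suppose that this ring contains
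$o^i_{b,l}$ in $F_\tau$. The device of its $i$th section is then on the
backbone, and hence outside $S$. The connectors of the ring lie in $S$, so the
ring avoids this device in $F_{\tau'}$ as well. This means
$a\in V(M_{\tau'_i})$. The item lies in $S$, so it is not on the backbone of
$F_{\tau'}$, which means $b\in V(M_{\tau'_i})$. The matching is induced, so
$ab\in M_{\tau'_i}$ and $\tau'_i=\tau_i$. At least $\gamma j/4$ coordinates of
$\tau'$ are thus determined, which proves the claim.

\item \emph{Repairing the solution.} Two subtours can be merged at an extra
cost of at most $2$, and this creates no new violated constraint. Merge every
ring that is not rich into the backbone. Then use one merge for each constraint
of $\cS$ that is still violated. Taking expectations gives
\[
z(\cS)\le n+2qe^{-\gamma j/16}+2|\cS|K^{-\gamma j/4}.
\]
Set $j=\lfloor c_1\gamma/(4C_1\eps)\rfloor$. Then $n\le N^C/\eps$ and
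$\eps\,\OPT\le2\eps n\le c_1q/2$. If the constant $c$ is small enough, then
also $j\ge2$, $\gamma j/4\ge c\gamma^2/\eps$ and $2e^{-\gamma j/16}\le c_1/4$.
Now $z(\cS)\ge(1-\eps)\OPT\ge n+c_1q/2$ implies
\[
|\cS|\ge\frac{c_1q}{8}\,K^{\gamma j/4}\ge\frac{\eps n}{2}\,K^{c\gamma^2/\eps}.
\qedhere
\]
\end{enumerate}
\end{proof}

\subsection{Consequences}

\begin{corollary}
On every metric instance, Algorithm~1 reaches $(1-\eps)\OPT$ within
$n^{O(1/\eps)}$ iterations. For every sufficiently small $\eps$, there are
arbitrarily large metric instances on which any family with
$z(\cS)\ge(1-\eps)\OPT$ has $n^{1+\Omega(1/(\eps\log\log n))}$ members.
\end{corollary}

\begin{proof}
Use Theorem~\ref{t:dim} with $D=\log_2n$, and Theorem~\ref{t:lower} with
\eqref{e:fischer} and $N\to\infty$.
\end{proof}

\begin{theorem}\label{t:equiv}
The following statements are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
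\item For every fixed $\gamma>0$, $\rs(n,\gamma)=n^{o(1)}$.
\item For every fixed $\eps>0$, Algorithm~1 reaches $(1-\eps)\OPT$ within
$n^{o(1)}$ iterations on all metric instances.
\item There is an exponent $b$ such that, for every $\eps>0$ and a suitable
constant $C_\eps$, every metric instance has a family $\cS$ with
$|\cS|\le C_\eps n^b$ and $z(\cS)\ge(1-\eps)\OPT$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t:upper} shows that (i) implies (ii). An iteration adds fewer than
$n$ sets, so (ii) implies (iii) for every $b>1$. If (i) fails, there are
$\gamma,\theta>0$ with $\rs(N,\gamma)\ge N^\theta$ for infinitely many $N$.
Theorem~\ref{t:lower} and (iii) would then give
$\frac{\eps}{2}N^{c\theta\gamma^2/\eps}\le C_\eps(N^C/\eps)^b$ for these $N$.
This is false when $\eps$ is small and $N$ is large.
\end{proof}

\section{Conclusions}

Clustering the subtours in every iteration gives the pure integer approach a
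guarantee on all metric instances. In bounded dimension, any fixed accuracy is
reached with a bounded number of ILP calls and a linear number of constraints,
and the rate $1/\log t$ cannot be improved. In general metrics, both the
performance of this algorithm and that of the best possible family are tied to
the Ruzsa--Szemer\'edi function. Either $n^{1+o(1)}$ constraints suffice for
every accuracy, or the exponent must grow in proportion to $1/\eps$.

Our bounds count iterations and constraints, not the running time of the ILP
solver. They also leave open whether the last part of the gap can be closed
with polynomially many constraints on uniformly random points, as asked
in~\cite{PS}.

\end{document}
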